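# Rectangular versus free-form facilities in $\mathbb R^n$. Sharp bounds for monotone gauges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the average distance to the demand can be reduced when the best axis-parallel rectangular facility is replaced by an arbitrary set of the same volume. Over all dimensions, demands and absolute norms, the supremum of the ratio of the two optimal values is the root $\Lambda=2.9329\ldots$ of $\Lambda=1+e^{1-1/\Lambda}$. It is $e$ if the demand is one point, and $2e$ if asymmetric monotone gauges are allowed. No other shape, translated and stretched along the axes, achieves smaller constants as the dimension grows. We also obtain the exact worst ratio for the $l_1$ norm in every dimension and for the Euclidean norm in dimensions $n\ge14$, and the best dimension-free Euclidean constant, $\sqrt{\pi e/6}$.

*Keywords:* Regional location; Average distance; Worst-case analysis; Entropy

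## 1. The model

A facility that occupies a region must be given both a position and a shape. Carrizosa, Muñoz-Márquez and Puerto [1] showed that, among axis-parallel rectangles of at least a given volume, minimizing the average distance to the demand is a convex program. Their convexity theorem also covers the sets obtained from any fixed template by translating it and stretching it along the axes. This raises two questions: how much is lost by using a rectangle, and whether another template would lose less.

Facilities of positive size have since been studied in the presence of barriers [2], and optimal shapes have been found for the average distance between two points of the same region [3]. The closest results we know come from other fields. By Lozanovskii's theorem [4], the unit ball $K$ of an absolute norm satisfies $DB_\infty^n\subset K\subset nDB_1^n$ for a positive diagonal matrix $D$, where $B_p^n$ is the $l_p$ unit ball. This bounds the loss by a factor $e$ for one demand point and, through the triangle inequality, by $1+e$ in general. The number $\pi e/6$ is known in communication theory as the limiting ratio of the second moments of a cube and a ball of equal volume [5]. We know of no earlier sharp bound for general demand.

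To state the problem, let $\gamma$ be a gauge, that is, a finite sublinear function on $\mathbb R^n$ which is positive outside the origin. The demand $A$ is a random vector with finite mean. A *facility* is a bounded measurable set $S$ with Lebesgue measure $\mu(S)>0$, and its cost is
$$\overline d_A(S)=\frac1{\mu(S)}\int_S f(x)\,dx,\qquad f(x)=\mathbb E\,\gamma(x-A).$$
For $c\in\mathbb R^n$ and $\alpha\in(0,\infty)^n$ put $S(c,\alpha)=\{c+\alpha\cdot s:s\in S\}$, the product being coordinatewise. Given $k>0$, let
$$v^*=\inf\{\overline d_A(S):\mu(S)\ge k\},\qquad v_S=\inf_{c,\alpha}\{\overline d_A(S(c,\alpha)):\mu(S(c,\alpha))\ge k\}.$$
For $R=[-1,1]^n$, the value $v_R$ is that of the problem in [1].

A norm is *absolute* if it is invariant under changes of sign of the coordinates. A gauge is *monotone* if replacing a coordinate by zero never increases it. Absolute norms are monotone. We prove the values in Table 1 and show that, in its first three rows, no template does better in high dimension.

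**Table 1.** Supremum of $v_R/v^*$

| Distance | Demand | Dimension | Supremum |
|---|---|---|---|
| Absolute norms | one point | unrestricted | $e$ |
| Absolute norms | arbitrary | unrestricted | $\Lambda=2.9329\ldots$ |
| Monotone gauges | arbitrary | unrestricted | $2e$ |
| $l_1$ | arbitrary | fixed $n$ | $(n+1)/(2\,n!^{1/n})$ |
| $l_2$ | arbitrary | unrestricted | $\sqrt{\pi e/6}=1.1930\ldots$ |

Some condition linking the gauge to the axes is necessary. For $\gamma(x)=|x_1-x_2|+\varepsilon|x_1+x_2|$, $A=0$ and $k=4$, one has $v_R\ge1/2$ and $v^*=4\sqrt\varepsilon/3$.

Scaling the demand and the facility together does not change these ratios. Hence we take $k=2^n$ unless otherwise stated.

## 2. Properties of the optimal rectangle

### 2.1. General properties

We first record a standard fact.

**Lemma 1.** *Let $g$ be convex and coercive on $\mathbb R^n$. Its least mean value over facilities of volume at least $k$ depends only on the function $\ell\mapsto\mu\{g\le\ell\}$. It is attained at a convex body of volume $k$, which can be taken invariant under coordinate sign changes if $g$ is. If $g$ is a gauge and $\mu\{g\le s\}=k$, the least value is $ns/(n+1)$.*

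**Proof.** Any set of volume $k$ lying between $\{g<\ell\}$ and $\{g\le\ell\}$ is optimal. Take a sublevel set or, if the set of minimizers has volume greater than $k$, shrink that set about its centroid. The last assertion follows from $\mu\{g\le u\}=k(u/s)^n$. ∎

The optimality conditions of [1] say that all facets of the optimal rectangle are at the same average distance from the demand. We now use these conditions, in gradient form, to bound $f$ from below on the whole space.

**Lemma 2.** *There exist $\alpha>0$ with $\prod\alpha_i=1$, a number $\lambda\ge0$ and vectors $b,z\in\mathbb R^n$ such that*
$$v_R=n\lambda+\sum_i b_i,\qquad \sum_i b_i\ge0, \tag{1}$$
*with $b=0$ if the demand is one point, and such that the following hold. If $\gamma$ is an absolute norm, then*
$$f(x)\ge\sum_i\max\Big\{\lambda\frac{|x_i-z_i|}{\alpha_i},\,b_i\Big\}. \tag{2}$$
*If $\gamma$ is a monotone gauge, then*
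$$f(x)\ge\frac12\sum_i\Big(\lambda\frac{|x_i-z_i|}{\alpha_i}+b_i\Big). \tag{3}$$

**Proof.** Let $U$ be uniform on $R$ and independent of $A$. The function $F(c,\alpha)=\mathbb E\,\gamma(c+\alpha\cdot U-A)$ is convex, coercive and even in each $\alpha_i$. So it is non-decreasing in each $\alpha_i\ge0$, and there is an optimal pair $(c,\alpha)$ with $\prod\alpha_i=1$.

The vector $c+\alpha\cdot U-A$ has a density and $\gamma$ is Lipschitz. Hence $Y=\nabla\gamma(c+\alpha\cdot U-A)$ exists almost surely and is bounded, and we may differentiate under the expectation. Optimality gives
$$\mathbb EY_i=0,\qquad \alpha_i\,\mathbb E\,Y_iU_i=\lambda,\qquad i=1,\dots,n,$$
for some $\lambda$. By the subgradient inequality and Jensen's inequality, $F(c,\alpha)-n\lambda\le F(c,0)\le F(c,\alpha)$. Thus $\lambda\ge0$.

Put $b_i=-\mathbb E\,Y_iA_i$, which is zero if $A$ is constant. Then $\mathbb E\,Y_i(x_i-A_i)=b_i$ for every $x$, and Euler's identity gives the equality in (1). Also $\gamma(w)\ge\langle Y,w\rangle$ for all $w$. So, for a copy $A'$ of $A$ independent of $(U,A)$,
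$$v_R=\mathbb E\,\gamma(c+\alpha\cdot U-A')\ge\mathbb E\langle Y,c+\alpha\cdot U-A'\rangle=n\lambda .$$
This completes (1).

Consider $g_i(x_i)=\mathbb E\,|Y_i||x_i-A_i|$, which is at least $b_i$. Put $z_i=\mathbb E(|Y_i|A_i)/\mathbb E|Y_i|$, or $z_i=0$ if the denominator vanishes. Since $|U_i|\le1$, one has $\mathbb E|Y_i|\ge\lambda/\alpha_i$, and therefore
$$g_i(x_i)\ge |x_i-z_i|\,\mathbb E|Y_i|\ge\lambda|x_i-z_i|/\alpha_i .$$

If $\gamma$ is absolute, changing the signs of $w$ in $\gamma(w)\ge\langle Y,w\rangle$ yields $\gamma(w)\ge\sum|Y_iw_i|$. Thus $f\ge\sum g_i$, which gives (2).

If $\gamma$ is monotone, setting to zero the coordinates with $Y_iw_i<0$ yields $\gamma(w)\ge\frac12\sum(|Y_iw_i|+Y_iw_i)$. Thus $f\ge\frac12\sum(g_i+b_i)$, which gives (3). ∎

### 2.2. An entropy inequality

We write $h$ for differential entropy and $H$ for discrete entropy, with natural logarithms, and use their elementary properties [6]. For $0\le q\le1$ define
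$$t_q=(1-q)e^{-q},\qquad \tau_q=(1-q+q^2)e^{-q},\qquad \psi(q)=\frac{1+t_q}{\tau_q}=\frac{e^q+1-q}{1-q+q^2}.$$
Then $\psi(0)=2$, $\psi(1)=e$, and
$$\psi'(q)=\frac{(2-q)\big(e^q(1-q)-q\big)}{(1-q+q^2)^2}.$$
The function $e^q(1-q)-q$ decreases strictly from $1$ to $-1$. Its root $q^*=0.6590\ldots$ is therefore the maximizer of $\psi$, and
$$\Lambda:=\psi(q^*)=\frac1{1-q^*}=1+e^{q^*}$$
is the unique root greater than $1$ of $\Lambda=1+e^{1-1/\Lambda}$.

For $q>0$ consider the probability density
$$p_q(x)=\frac{e^q}{2}\exp\Big(-\frac{e^q}{q}\big(\max\{|x|,t_q\}-t_q\big)\Big).$$
Direct integration shows that a variable $X$ with this density satisfies
$$h(X)=\log2,\qquad \mathbb E\max\{|X|,t_q\}=\tau_q. \tag{4}$$

**Lemma 3.** *Let $X$ be a bounded real random variable with bounded density, and put $\nu(X)=e^{h(X)}/2$. Then*
$$\nu(X)\le e\,\mathbb E|X|,\qquad t+\nu(X)\le\Lambda\,\mathbb E\max\{|X|,t\}\quad\text{for all }t\in\mathbb R .$$

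**Proof.** It is enough to consider $t\ge0$. Let $M=\mathbb E\max\{|X|,t\}$. If $M=t$, then $|X|\le t$, so $\nu(X)\le t$ and $t+\nu(X)\le2M$.

Otherwise choose $q\in(0,1]$ with $t_q/\tau_q=t/M$. By homogeneity we may assume $(t,M)=(t_q,\tau_q)$. Gibbs' inequality gives $h(X)\le-\mathbb E\log p_q(X)=\log2$. Hence $t+\nu(X)\le t_q+1=\psi(q)M$. For $t=0$ one has $q=1$, which gives the first inequality. ∎

### 2.3. Upper bounds

**Theorem 4.** *In every dimension:*

(i) *$v_R\le e\,v^*$ if $\gamma$ is an absolute norm and the demand is one point;*

(ii) *$v_R\le\Lambda v^*$ if $\gamma$ is an absolute norm;*

(iii) *$v_R\le2e\,v^*$ if $\gamma$ is a monotone gauge.*

**Proof.** Let $X$ be uniform on a facility of volume at least $2^n$. With the notation of Lemma 2, put $X_i'=(X_i-z_i)/\alpha_i$. Since $\prod\alpha_i=1$, one has $\sum h(X_i')\ge h(X')\ge n\log2$. The arithmetic–geometric mean inequality gives $\sum\nu(X_i')\ge n$.

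For (ii), use (2) and Lemma 3 with $t=b_i/\lambda$:
$$\Lambda\,\mathbb Ef(X)\ge\sum_i\big(b_i+\lambda\nu(X_i')\big)\ge v_R .$$
If $\lambda=0$, (2) gives $f\ge v_R$ directly.

Lemma 3 also gives $\sum\mathbb E|X_i'|\ge n/e$. In case (i), $v_R=n\lambda$, and (2) yields $\mathbb Ef(X)\ge n\lambda/e$. In case (iii), (3) and (1) yield
$$\mathbb Ef(X)\ge\frac{n\lambda}{2e}+\frac12\sum_ib_i\ge\frac{v_R}{2e}.\qquad∎$$

## 3. Determining the worst instances

We split the coordinates into many blocks of a fixed size and measure distance in the worst block, in the spirit of the "tribes" example of Ben-Or and Linial [7]. A random point of a cube is close to a prescribed corner in some block. We show that a similar effect occurs for every template when the blocks are suitably chosen.

### 3.1. Choice of the blocks

For a discrete random vector $\xi_T=(\xi_i)_{i\in T}$, let
$$C(\xi_T)=\sum_{i\in T}H(\xi_i)-H(\xi_T).$$
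This is the relative entropy of its law with respect to the product of its marginals. So it is non-negative, vanishes only under independence, and does not increase when a function is applied to each coordinate. Its conditional version is defined with conditional entropies.

Write $N=\lfloor n/m\rfloor$. A *block system* is a partition $T_0,T_1,\dots,T_N$ of $\{1,\dots,n\}$ with $|T_j|=m$ for $j\ge1$; the remainder $T_0$ may be empty. The subscript $<j$ refers to the coordinates in $T_1\cup\dots\cup T_{j-1}$.

The next lemma is a variant of the pinning lemma of Montanari [8] and Raghavendra and Tan [9]; see also [10].

**Lemma 5.** *Let $\xi_1,\dots,\xi_n$ take at most $L$ values each. There is a block system such that, for every event $\mathcal E$ of positive probability,*
$$\sum_{j=1}^N C_{\mathcal E}(\xi_{T_j}\mid\xi_{<j})\le\frac{m\log L+\log2}{\mathbb P(\mathcal E)},$$
*where $C_{\mathcal E}$ is computed under $\mathbb P(\,\cdot\mid\mathcal E)$.*

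**Proof.** Let $a_l$ be the average of $H(\xi_{\pi(l)}\mid\xi_{\pi(1)},\dots,\xi_{\pi(l-1)})$ over all permutations $\pi$. Since conditioning reduces entropy, $\log L\ge a_1\ge\dots\ge a_n\ge0$. Cut each permutation into consecutive blocks. The average of $C(\xi_{T_j}\mid\xi_{<j})$ is
$$m\,a_{(j-1)m+1}-\sum_{l=(j-1)m+1}^{jm}a_l\le m\,(a_{(j-1)m+1}-a_{jm}).$$
Hence some block system satisfies $\sum_jC(\xi_{T_j}\mid\xi_{<j})\le m\log L$.

This sum equals $\sum_j\sum_{i\in T_j}H(\xi_i\mid\xi_{<j})-H(\xi_{T_1\cup\dots\cup T_N})$. Conditioning also on the indicator of $\mathcal E$ does not increase the first part, and decreases the last entropy by at most $\log2$. The resulting sum is at least $\mathbb P(\mathcal E)\sum_jC_{\mathcal E}(\xi_{T_j}\mid\xi_{<j})$. ∎

Given a block system and $x\in\mathbb R^n$, put
$$\bar x_j=\frac1m\sum_{i\in T_j}x_i,\qquad \operatorname{osc}(x)=\max_{1\le j\le N}\bar x_j-\min_{1\le j\le N}\bar x_j .$$

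**Theorem 6.** *Fix $m\ge1$ and $\theta,\varepsilon\in(0,1)$. There is $n_0$ such that every facility $S\subset\mathbb R^n$, $n\ge n_0$, admits a block system with the following property. For all $(c,\alpha)$ with $\mu(S(c,\alpha))\ge2^n$, a uniform point $Z$ of $S(c,\alpha)$ satisfies*
$$\mathbb P\big(\|Z\|_\infty\le2m,\ \operatorname{osc}(Z)\le2\theta\big)\le\varepsilon .$$

**Proof.** *Choice of constants.* Take a positive integer $r$ with $2\theta+3/r<2$, and define $\delta>0$ by
$$m\log(2\theta+3/r)=m\log2-3\delta .$$
Let $\Gamma=\mathbb Z\cap[-2mr,2mr]$ and $\eta=\varepsilon/|\Gamma|$. For $\ell\in\Gamma$, let $G_\ell$ consist of the vectors of $\Gamma^m$ whose coordinate mean lies in $[\ell-1,\ell+1+2\theta r]$.

If a non-empty product $\prod B_i$ is contained in $G_\ell$, the numbers $\max B_i-\min B_i$ have mean at most $2\theta r+2$. So the product has at most $(2\theta r+3)^m$ points.

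It follows that there is a constant $K$ such that, for every $\ell\in\Gamma$ and every random pair $(W,W')$ with values in $G_\ell\times\Gamma^m$,
$$H(W)\le m\log(2\theta r+3)+\delta+K\big[C(W')+\mathbb P(W\ne W')\big]. \tag{5}$$
Indeed, the bracket is a continuous non-negative function of the joint law. Where it vanishes, $W$ has independent coordinates, so its support is a product and $H(W)\le m\log(2\theta r+3)$. The bracket is therefore bounded away from zero on the compact set of laws with $H(W)\ge m\log(2\theta r+3)+\delta$. Since $H(W)$ is bounded, (5) follows.

Finally take an integer $L\ge2$ with $Km|\Gamma|/(L\eta)\le\delta$. None of these constants depends on $n$ or $S$.

*Choice of blocks.* Let $X$ be uniform on $S$. For each $i$, partition $\mathbb R$ into $L$ intervals of equal probability for $X_i$, and let $\xi_i$ be the index of the interval containing $X_i$. Take the block system given by Lemma 5. It does not depend on $(c,\alpha)$.

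*Rounding.* Suppose that the assertion fails for $Z=c+\alpha\cdot X$. Then, for some $\ell\in\Gamma$, the event
$$\mathcal E=\big\{\|Z\|_\infty\le2m,\ \operatorname{osc}(Z)\le2\theta,\ \lfloor r\min_{j\ge1}\bar Z_j\rfloor=\ell\big\}$$
has probability at least $\eta$. Put $W_i=\lfloor rZ_i\rfloor$. On $\mathcal E$ one has $W_{T_j}\in G_\ell$ for all $j\ge1$.

The label $\xi_i$ places $Z_i$ in one of $L$ disjoint intervals, at most $|\Gamma|$ of which contain a point of $\Gamma/r$. On any other interval meeting $[-2m,2m]$, the value $W_i$ is constant. Hence there is a $\Gamma$-valued function $W_i'$ of $\xi_i$ with
$$\mathbb P(W_i\ne W_i'\mid\mathcal E)\le\frac{|\Gamma|}{L\eta}. \tag{6}$$

*Entropy count.* From now on all laws are conditioned on $\mathcal E$. Then $Z$ is uniform on a set of volume at least $\eta2^n$, so
$$h(Z)\ge n\log2+\log\eta. \tag{7}$$
The vector $\xi_{<j}$ is a function of $Z_{<j}$, and $W_{T_j}$ confines $Z_{T_j}$ to a cube of volume $r^{-m}$. Therefore
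$$h(Z_{T_j}\mid Z_{<j})\le H(W_{T_j}\mid\xi_{<j})-m\log r .$$
Apply (5) conditionally on each value of $\xi_{<j}$ and average. Using (6) and the fact that $W'_i$ is a function of $\xi_i$, we get
$$h(Z_{T_j}\mid Z_{<j})\le m\log2-\delta+K\,C_{\mathcal E}(\xi_{T_j}\mid\xi_{<j}).$$
The coordinates in $T_0$ contribute at most $m\log(4m)$. By the chain rule and Lemma 5,
$$h(Z)\le n\log2-N\delta+\frac K\eta(m\log L+\log2)+m\log(4m).$$
This contradicts (7) once $N$ exceeds a bound depending only on $m,\theta,\varepsilon$. ∎

### 3.2. Lower bounds for every template

**Theorem 7.** *For each $\varepsilon_0>0$ there is $n_0$ such that, for every facility $S\subset\mathbb R^n$ with $n\ge n_0$, there exist:*

(i) *an absolute norm and a one-point demand with $v_S\ge(e-\varepsilon_0)v^*$;*

(ii) *an absolute norm and a two-point demand with $v_S\ge(\Lambda-\varepsilon_0)v^*$;*

(iii) *a monotone gauge and a one-point demand with $v_S\ge(2e-\varepsilon_0)v^*$.*

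**Proof.** Take $q=q^*$ in case (ii) and $q=1$ otherwise, and put $t=t_q$. Let $A$ take the values $\pm(t,\dots,t)$ with equal probability. This is a single point when $q=1$.

In cases (i) and (ii), put $\tau=\tau_q$ and
$$\gamma(x)=\frac1m\max_{0\le j\le N}\sum_{i\in T_j}|x_i| .$$
In case (iii), put $\tau=1/(2e)$ and
$$\gamma(x)=\frac1m\max_{0\le j\le N}\max\Big\{\sum_{i\in T_j}x_i^+,\ \sum_{i\in T_j}x_i^-\Big\},$$
where $x^\pm=\max\{\pm x,0\}$. The size $m$ and the blocks are chosen below. In all cases $\tau>t$.

*A cheap facility.* Fix $s>\tau$. Let $\phi_\pm(x)=|x\pm t|$ in cases (i) and (ii), and $\phi_\pm(x)=x^\pm$ in case (iii). Put
$$Q=\Big\{x\in\mathbb R^m:\ \sum_i\phi_+(x_i)\le ms,\ \ \sum_i\phi_-(x_i)\le ms\Big\}.$$
Choose $\delta>0$ with $(1+\delta)\tau<s$, and let $X$ be $1+\delta$ times a variable with density $p_q$. Use (4), symmetry, and the identity $|x+t|+|x-t|=2\max\{|x|,t\}$. They give
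$$\mathbb E\phi_\pm(X)\le(1+\delta)\tau<s,\qquad h(X)=\log(2+2\delta).$$
By the law of large numbers, for large $m$ the following holds with probability at least $1/2$: a vector of $m$ independent copies of $X$ lies in $Q$, at a point where its density is at most $(2+\delta)^{-m}$. Hence we can fix $m$ such that $\mu(Q)\ge\frac12(2+\delta)^m>2^m$.

For any block system, $f\le s$ on $Q^N\times[t-s,s-t]^{T_0}$. For large $n$ this set has volume at least $2^n$. Thus $v^*\le s$.

*The cost of the template.* Fix $\theta,\varepsilon\in(0,1)$ and take the blocks from Theorem 6. In all three cases
$$f(x)\ge\gamma(x)\ge\|x\|_\infty/m,\qquad f(x)\ge t+\tfrac12\operatorname{osc}(x).$$
The first bound follows from convexity. The second follows from $\gamma(w)\ge|\bar w_j|$, applied to both demand points.

Since $t+\theta<2$, Theorem 6 gives $\mathbb P(f(Z)\le t+\theta)\le\varepsilon$ for every feasible $S(c,\alpha)$. Therefore
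$$\frac{v_S}{v^*}\ge\frac{(1-\varepsilon)(t+\theta)}{s}.$$
The right-hand side can be made arbitrarily close to $(1+t)/\tau$, which equals $e$, $\Lambda$ and $2e$ in the three cases. ∎

Theorems 4 and 7 together answer both questions of Section 1.

**Corollary 8.** *For each of the three classes of instances in Theorem 4,*
$$\lim_{n\to\infty}\ \inf_{S}\ \sup_{\gamma,A}\frac{v_S}{v^*}=\lim_{n\to\infty}\ \sup_{\gamma,A}\frac{v_R}{v^*},$$
*where $S$ ranges over all facilities in $\mathbb R^n$, convex or not. The common value is $e$, $\Lambda$ and $2e$, respectively.*

## 4. Two examples

For the two most common norms the loss is considerably smaller.

### 4.1. The $l_1$ norm

**Theorem 9.** *For the $l_1$ norm in $\mathbb R^n$ and any demand,*
$$v_R\le\rho_n v^*,\qquad \rho_n=\frac{n+1}{2\,n!^{1/n}},$$
*with equality for a one-point demand.*

**Proof.** Here $f(x)=\sum f_i(x_i)$ with $f_i(x)=\mathbb E|x-A_i|$. Define
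$$\varphi_i(r)=\min_c\max\{f_i(c-r),f_i(c+r)\},\qquad r\in\mathbb R .$$
This function is even, convex and $1$-Lipschitz, and $\varphi_i(r)\ge|r|$. Hence
$$\varphi_i(\rho r)\le\varphi_i(r)+(\rho-1)|r|\le\rho\,\varphi_i(r)\qquad(\rho\ge1). \tag{8}$$
The sublevel sets of $f_i$ and $\varphi_i$ have equal lengths, so those of $f$ and $\sum\varphi_i(x_i)$ have equal volumes. By Lemma 1, in dimensions $n$ and $1$, replacing $f$ by $\sum\varphi_i(x_i)$ changes neither $v^*$ nor $v_R$.

Let $X$ be uniform on an optimal convex body for this sum, invariant under sign changes and of volume $2^n$. Put $\alpha_i=2\mathbb E|X_i|$. The density of $|X_i|$ is non-increasing. By Khinchine's representation [11, Section V.9], $|X_i|$ is distributed as $|U_i|Z_i$, with $U_i$ uniform on $[-1,1]$ and $Z_i\ge0$ independent of it. Since $\mathbb EZ_i=\alpha_i$, Jensen's inequality gives $\mathbb E\varphi_i(\alpha_iU_i)\le\mathbb E\varphi_i(X_i)$. So $R(0,\alpha)$ costs at most $v^*$.

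Lemma 1, applied to the gauge $\sum|x_i|/\alpha_i$, gives
$$\frac n2\ge\frac n{n+1}\Big(\frac{n!}{\prod\alpha_i}\Big)^{1/n},$$
that is, $\prod(\rho_n\alpha_i)\ge1$. Thus $R(0,\rho_n\alpha)$ is feasible. Since $\rho_n\ge1$, by (8) it costs at most $\rho_nv^*$.

For one demand point, $v_R=n/2$ and $v^*=n\,n!^{1/n}/(n+1)$. ∎

In particular, $\rho_2=3/(2\sqrt2)=1.0606\ldots$, and $\rho_n\to e/2$.

### 4.2. The Euclidean norm

Now $|\cdot|$ denotes the Euclidean norm, and we take $k=\omega_n$, the volume of its unit ball. We assume $n\ge2$, since $v_R=v^*$ for $n=1$.

**Lemma 10.** *Let $X$ be uniform on a facility of volume at least $\omega_n$, let $a\in\mathbb R^n$, and put $d=|\mathbb EX-a|$. Then*
$$(\mathbb E|X-a|)^2\ge\Big(\frac n{n+1}\Big)^2+\frac n{n+1}\,d^2. \tag{9}$$
*For $n=2$ one also has $(\mathbb E|X-a|)^2\ge\frac7{18}+\frac34d^2$.*

**Proof.** Assume $a=0$ and $\mathbb EX=(d,0,\dots,0)$. Choose $u\ge w>0$ with $u^2-w^2=d^2$ and $uw^{n-1}=1$. For the gauge $g(x)=|x|-dx_1/u$, the set $\{g\le w^2/u\}$ is an ellipsoid with a focus at the origin and semi-axes $u,w,\dots,w$. Its volume is $\omega_n$, so Lemma 1 gives
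$$\mathbb E|X|\ge\frac{d^2}u+\frac{nw^2}{(n+1)u}=u-\frac{w^2}{(n+1)u}. \tag{10}$$
With $y=w^2$, the square of the right-hand side is
$$d^2+\frac{n-1}{n+1}\,y+\frac{y^{n+1}}{(n+1)^2}.$$
By the arithmetic–geometric mean inequality, $d^2+ny=u^2+(n-1)y\ge n$. So $y\ge1-d^2/n$ and, by Bernoulli's inequality, $y^{n+1}\ge1-(n+1)d^2/n$. Substitution gives (9).

For $n=2$, omitting the last term gives instead the bound $\frac13+\frac56d^2$. Averaging it with (9) proves the second assertion. ∎

Let $V$ be uniform on the cube of volume $\omega_n$ centered at the origin. By convexity and symmetry, this cube is an optimal rectangle for $A=0$. So for one demand point $v_R/v^*$ equals
$$\beta_n=\frac{n+1}n\,\mathbb E|V| .$$

**Theorem 11.** *For the Euclidean norm and any demand, $v_R\le\sqrt{\pi e/6}\;v^*$, and no smaller constant is valid in all dimensions. If $n\ge14$, then $v_R\le\beta_nv^*$, so one demand point is a worst case.*

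**Proof.** Put $\kappa=\pi e/6$. Stirling's formula gives, for some $\vartheta_n\in[0,1]$,
$$\mathbb E|V|^2=\frac{n\omega_n^{2/n}}{12}=\kappa(\pi n)^{-1/n}e^{-\vartheta_n/(3n^2)} .$$
By Hölder's inequality,
$$\mathbb E|V|^2\ge(\mathbb E|V|)^2\ge\frac{(\mathbb E|V|^2)^3}{\mathbb E|V|^4}=\frac{\mathbb E|V|^2}{1+4/(5n)}. \tag{11}$$
Hence $\beta_n\to\sqrt\kappa$, which proves that the constant cannot be reduced.

Let $X$, $a$ and $d$ be as in Lemma 10, and put $D=\mathbb E|V+\mathbb EX-a|$. It suffices to compare $D$ with $\mathbb E|X-a|$ for every $a$, and then integrate over the demand.

We have $D^2\le\mathbb E|V|^2+d^2$. For $n\ge3$, the inequalities $(1+1/n)^{2n}<e^2<\pi n$ give $\mathbb E|V|^2\le\kappa n^2/(n+1)^2$. Also $\kappa>4/3\ge(n+1)/n$. So (9) yields $D^2\le\kappa(\mathbb E|X-a|)^2$. For $n=2$ the same follows from $\frac\pi6+d^2\le\kappa(\frac7{18}+\frac34d^2)$.

Now let $n\ge14$. By (11), the inequality $\beta_n\ge n/(n-1)$ holds provided that
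$$\log\kappa\ge\frac{\log(\pi n)}n+\frac1{3n^2}+\log\Big(1+\frac4{5n}\Big)+2\log\frac{n^2}{n^2-1}.$$
This is true: the right-hand side decreases in $n$ and is below $0.34$ at $n=14$, while $\log\kappa>0.35$.

Averaging over $\pm V$ and using concavity of the square root gives $D\le\mathbb E\sqrt{|V|^2+d^2}$. By the Cauchy–Schwarz inequality,
$$D^2\le(\mathbb E|V|)^2+d^2\,\mathbb E|V|\;\mathbb E|V|^{-1}.$$
Among sets of volume $\omega_n$, the unit ball maximizes the mean of $|x|^{-1}$. So $\mathbb E|V|^{-1}\le n/(n-1)\le\beta_n$. Hence $D^2$ is at most $\beta_n^2$ times the right-hand side of (9). ∎

**Remark 12.** In the plane, one demand point is not a worst case. Take $k=4$ and equal demands at $\pm(1,1)$. By symmetry $[-1,1]^2$ is an optimal rectangle, with cost $\frac23(\sqrt2+\log(1+\sqrt2))=1.5303\ldots$. The ellipse of area $4$ with foci at the demand points attains equality in (10), after scaling, and costs $1.4908\ldots$. The ratio exceeds $1.026$, whereas $\beta_2=1.0172\ldots$.

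## 5. Conclusions

For absolute norms and monotone gauges, the convex program of [1] solves the free-form problem within the factors $\Lambda$ and $2e$, respectively, in every dimension and for every demand with finite mean. As dimension-free constants these cannot be improved, either by a better analysis or by replacing the rectangle with another template that is translated and stretched along the axes.

The lower bounds of Theorem 7 are asymptotic. We have not determined the exact worst ratios for these classes in a fixed dimension, nor the exact Euclidean ratio for $2\le n\le13$.

## References

[1] E. Carrizosa, M. Muñoz-Márquez, J. Puerto, Location and shape of a rectangular facility in $\mathbb R^n$. Convexity properties, Math. Programming 83 (1998) 277–290.

[2] S. Savaş, R. Batta, R. Nagi, Finite-size facility placement in the presence of barriers to rectilinear travel, Oper. Res. 50 (2002) 1018–1031.

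[3] C.M. Bender, M.A. Bender, E.D. Demaine, S.P. Fekete, What is the optimal shape of a city?, J. Phys. A 37 (2004) 147–159.

[4] G.Ya. Lozanovskii, On some Banach lattices, Siberian Math. J. 10 (1969) 419–431.

[5] G.D. Forney, R.G. Gallager, G.R. Lang, F.M. Longstaff, S.U. Qureshi, Efficient modulation for band-limited channels, IEEE J. Sel. Areas Commun. 2 (1984) 632–647.

[6] T.M. Cover, J.A. Thomas, Elements of Information Theory, 2nd ed., Wiley, Hoboken, 2006.

[7] M. Ben-Or, N. Linial, Collective coin flipping, robust voting schemes and minima of Banzhaf values, in: Proc. 26th FOCS, 1985, pp. 408–416.

[8] A. Montanari, Estimating random variables from random sparse observations, European Trans. Telecommun. 19 (2008) 385–403.

[9] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proc. 23rd SODA, 2012, pp. 373–387.

[10] N. Anari, R. Gao, A. Rubinstein, Parallel sampling via counting, arXiv:2408.09442, 2024.

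[11] W. Feller, An Introduction to Probability Theory and Its Applications, vol. II, 2nd ed., Wiley, New York, 1971.
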